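\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\verts}{vert}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\muc}{\mu_{\mathrm{c}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Uniform Bounds for Midpoints in Convex Position\\ and the Quantitative Doignon-Bell-Scarf Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chestnut, Hildebrand, and Zenklusen bounded the quantitative Doignon-Bell-Scarf number $c(n,k)$ by counting midpoints of sets in convex position, and they raised the problem of making full use of convexity in this count. We prove that $s\ge2$ points in convex position in $\R^n$ have at least $\frac1{16}s^{n/(n-1)}$ midpoints. We deduce that the smallest sumset of such a set has size $s\exp(\Theta(\frac{\log s}{n}+\sqrt{\log s}))$, with absolute constants. In particular, Behrend's construction is optimal among sets in convex position, up to the constant in the exponent. We also show that, in all sufficiently large dimensions, Bell's bound $c(n,k)\le(k+2)^n$ can be replaced by $c(n,k)\le(k^{1/n}+2)^n-k$, where the constant $2$ is best possible. Consequences are that $c(n,k)=O(2^nk^{(n-1)/(n+1)})$, as asked by Averkov et al., and that as $n\to\infty$ one has $c(n,k)=k^{1+o(1)}$ precisely when $k$ is superexponential in $n$.
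\end{abstract}

\section{Introduction}

By Helly's theorem, $n+1$ members of a finite family of convex sets in $\R^n$ suffice to certify that the family has no common point. Doignon~\cite{doignon}, Bell~\cite{bell}, and Scarf~\cite{scarf} showed that $2^n$ members suffice to certify that it has no common integer point. The corresponding question for $k$ integer points leads to the following quantity.

\begin{definition}
For $n\ge1$ and $k\ge0$, let $c(n,k)$ be the least integer such that every finite system of linear inequalities in $\R^n$ with exactly $k$ integer solutions has a subsystem of at most $c(n,k)$ inequalities with the same integer solutions.
\end{definition}

Thus $c(n,0)=2^n$. Bell~\cite{bell} proved that
\begin{equation}\label{eq:bell}
c(n,k)\le(k+2)^n,
\end{equation}
and Aliev et al.~\cite{aliev} proved that $c(n,k)=O(k)2^n$. Chestnut, Hildebrand, and Zenklusen~\cite{chz} and Averkov et al.~\cite{averkov} obtained, respectively,
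\begin{equation}\label{eq:known}
c(n,k)\le \frac{k}{e^{\Omega(\log^{1/7}k)}}\,2^n
\qquad\text{and}\qquad
c(n,k)\le(3n)^{5n}k^{\frac{n-1}{n+1}}.
\end{equation}
The first bound has the right order for fixed $k$, and the second for fixed $n$. Averkov et al.\ asked how $c(n,k)$ behaves when both parameters vary, and in particular whether $c(n,k)\le C2^nk^{(n-1)/(n+1)}$ for an absolute constant $C$.

The first bound in~\eqref{eq:known} comes from a problem that involves no lattice. A finite set $A\subseteq\R^n$ is in \emph{convex position} if all its points are vertices of $\conv(A)$. Let $M(A)$ be the set of midpoints of pairs of distinct points of such a set, so that $|A+A|=|M(A)|+|A|$. Let $\muc(n,s)$ be the minimum of $|M(A)|$ over all $s$-point sets in convex position in $\R^n$. Erd\H{o}s, Fishburn, and F\"uredi~\cite{eff} showed that $\muc(2,s)=\Theta(s^2)$. For general $n$, it is proved in~\cite{chz} that
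\begin{equation}\label{eq:mu-known}
s\,e^{\Omega(\log^{1/7}s)}\le\muc(n,s)\le O_n\big(s^{1+\frac{2}{n-1}}\big).
\end{equation}
The lower bound rests on a theorem of Schoen and Shkredov~\cite{ss}. It uses only that no point of $A$ is the average of five others, and the authors of~\cite{chz} point out the lack of a sumset bound that exploits convexity fully. Behrend's construction~\cite{behrend} shows that forbidding one averaging equation can never gain a power of $s$. Recently, Jing and Wu~\cite{jw} and Hu~\cite{hu} obtained strong additive energy bounds for points on algebraic varieties. Their constants depend on the degree, so these bounds do not apply to the vertices of an arbitrary polytope.

The planar case shows how convexity can be used. Let $a,b$ be vertices on the upper boundary of a polygon, with $a$ to the right of $b$. The vector $e_1=(1,0)$ is a positive multiple of an outer normal at $a$ minus a positive multiple of an outer normal at $b$. Therefore, among all ways of writing $a+b=x+y$ with $x,y$ in the polygon, the choice $x=a$ is the unique maximizer of $e_1\cdot x$, and the pair can be recovered from its sum. We will see that, in $\R^n$, the same optimality condition recovers $n$ vertices from $n-1$ suitably chosen sums.

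\subsection*{Our Contributions}

Theorem~\ref{thm:midpoints} states that, for all $n,s\ge2$,
\[
\muc(n,s)\ge\tfrac1{16}\,s^{1+\frac1{n-1}}.
\]
This has the right order in the plane, and in every dimension the gain in the exponent is within a factor of two of the upper bound in~\eqref{eq:mu-known}. Because the constant does not depend on $n$, we can combine this with a theorem of Gowers, Green, Manners, and Tao~\cite{ggmt}. The result, Theorem~\ref{thm:uniform-midpoints}, is that
\[
\muc(n,s)+s=s\exp\Big(\Theta\Big(\frac{\log s}{n}+\sqrt{\log s}\Big)\Big)
\]
uniformly in $n$ and $s$.

Bounding $c(n,k)$ by midpoints costs a factor $2^n$, the number of parity classes. We avoid this cost by comparing residue classes modulo two consecutive integers. Theorem~\ref{thm:bell} states that
\[
c(n,k)\le\big(k^{1/n}+2\big)^n-k
\]
for all sufficiently large $n$ and all $k\ge0$, and for every $n$ if $2$ is replaced by a larger absolute constant. So $k$ may be replaced by its $n$th root in~\eqref{eq:bell}, and equality still holds at $k=0$. Corollary~\ref{cor:question} then gives the bound asked for by Averkov et al. Theorem~\ref{thm:lower} is a lower bound of similar shape, with $n$th roots replaced by their squares. It shows that $c(n,k)/k$ really is exponential in $n$ as long as $k$ is at most exponential.

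Two gaps remain. We do not determine the exact exponent of $\muc(n,s)$ for fixed $n\ge3$, and our bounds on $c(n,k)$ do not determine the base of the exponential when $k=C^n$.

Section~\ref{sec:reduction} recalls the reduction to lattice polytopes. Section~\ref{sec:midpoints}, which can be read on its own, treats midpoints. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds on $c(n,k)$. Logarithms are natural, and implied constants are absolute unless a subscript indicates otherwise.

\section{Reduction to Lattice Polytopes}\label{sec:reduction}

For a polytope $P\subseteq\R^n$ with vertices in $\Z^n$, write
\[
N(P)=|P\cap\Z^n|,\qquad k(P)=N(P)-|\verts(P)|.
\]
The passage from systems of inequalities to lattice polytopes goes back to Bell~\cite{bell} and is developed in~\cite{chz}. We use the following exact form.

\begin{lemma}[{\cite[Theorem 2]{averkov}}]\label{lem:reduction}
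For $n\ge1$ and $k\ge0$, the number $k+c(n,k)$ is the maximum of $N(P)$ over all lattice polytopes $P\subseteq\R^n$ with $k(P)\le k$.
\end{lemma}

We also record the parity bound from~\cite{chz}. If $t$ vertices are congruent modulo $2$, then the midpoints between one of them and the others are $t-1$ lattice points that are not vertices. Hence
\begin{equation}\label{eq:parity}
|\verts(P)|\le(k(P)+1)2^n.
\end{equation}

\section{Asymptotic Bounds for Midpoints}\label{sec:midpoints}

We begin with the encoding of $n$ points by $n-1$ sums. It can be viewed as a discrete relative of the changes of variables used for convolution estimates on hypersurfaces, as in~\cite{oberlin}. The usual difficulty there is to bound the multiplicity of the map. Here the signs in a linear relation among the normals tell us which sums to record, and this choice makes the map injective.

\begin{lemma}\label{lem:encoding}
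Let $n\ge2$, let $A\subseteq\R^n$ be in convex position, and let $t=\lceil|A|/2\rceil$. Then
\[
\binom tn\le(n-1)\binom{|M(A)|}{n-1}.
\]
\end{lemma}

\begin{proof}
For each $a\in A$, the vectors $u_a$ satisfying
\begin{equation}\label{eq:normal}
u_a\cdot(b-a)<0\quad\text{for all }b\in A\setminus\{a\}
\end{equation}
form a nonempty open set. Choose them generically, so that each has nonzero last coordinate and any $n$ of the vectors $e_1$ and $u_a$, $a\in A$, are linearly independent. Let $A'\subseteq A$ consist of $t$ points for which the last coordinates of $u_a$ have the same sign.

Let $T\subseteq A'$ have $n$ elements and write $e_1=\sum_{a\in T}\lambda_au_a$. No coefficient is zero. Since the last coordinate of $e_1$ is zero, both signs occur. List the points with positive coefficients as $a_1<\dots<a_p$ and those with negative coefficients as $b_1<\dots<b_{n-p}$, in lexicographic order. Then $1\le p\le n-1$, and
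\begin{equation}\label{eq:staircase}
a_1+b_1<a_2+b_1<\dots<a_p+b_1<a_p+b_2<\dots<a_p+b_{n-p}.
\end{equation}
Halving these sums gives a set $\Sigma(T)$ of $n-1$ elements of $M(A)$. It suffices to show that $T\mapsto(p,\Sigma(T))$ is injective.

Suppose that $T'$, with points $a_i'$ and $b_j'$, has the same image as $T$. The two lists~\eqref{eq:staircase} are increasing, so they agree term by term. With $d=a_1'-a_1$, this gives
\[
a_i'=a_i+d\quad\text{and}\quad b_j'=b_j-d\qquad\text{for all }i,j.
\]
Assume $d\ne0$. By~\eqref{eq:normal}, $u_{a_i}\cdot d<0$ and $u_{b_j}\cdot d>0$, and therefore
\[
e_1\cdot d=\sum_{a\in T}\lambda_a\,(u_a\cdot d)<0.
\]
Exchanging $T$ and $T'$ replaces $d$ by $-d$ and gives $e_1\cdot d>0$, a contradiction. Thus $d=0$ and $T=T'$.
\end{proof}

\begin{theorem}\label{thm:midpoints}
For all $n,s\ge2$, we have $\muc(n,s)\ge\frac1{16}s^{n/(n-1)}$.
\end{theorem}

\begin{proof}
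If $s\le8^{n-1}$, the trivial bound $\muc(n,s)\ge s-1\ge s/2$ suffices. Otherwise $n-1\le s/8$, so $t=\lceil s/2\rceil$ satisfies $t-n+1\ge3s/8$. Lemma~\ref{lem:encoding} implies
\[
t\,(t-n+1)^{n-1}\le n(n-1)\,\muc(n,s)^{n-1}.
\]
Since $2n(n-1)\le4^{n-1}$, we obtain $\muc(n,s)\ge\frac{3s}8\cdot\frac14s^{1/(n-1)}$.
\end{proof}

When $n$ is large compared with $s$, we first pass to a subset of small dimension. This is possible by the weak polynomial Freiman--Ruzsa theorem.

\begin{theorem}[{\cite[Theorem 1.3]{ggmt}}]\label{thm:pfr}
There is an absolute constant $C_1$ with the following property. If $A\subseteq\Z^D$ is finite and nonempty and $|A+A|\le K|A|$, then some $A'\subseteq A$ has $|A'|\ge K^{-C_1}|A|$ and affine dimension at most $C_1\log K$.
\end{theorem}

The statement also holds for $A\subseteq\R^n$. Indeed, $A$ generates a group isomorphic to some $\Z^D$, and the inclusion of this group in $\R^n$ extends to a linear map, which cannot increase affine dimension.

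\begin{theorem}\label{thm:uniform-midpoints}
There are absolute constants $c_0,C_0>0$ such that, for all $n,s\ge2$,
\[
c_0\Big(\frac{\log s}n+\sqrt{\log s}\Big)\le\log\frac{\muc(n,s)+s}{s}\le C_0\Big(\frac{\log s}n+\sqrt{\log s}\Big).
\]
\end{theorem}

\begin{proof}
Let $A\subseteq\R^n$ be in convex position with $|A|=s$, and put $K=|A+A|/s\ge3/2$. Theorem~\ref{thm:midpoints} gives
\[
\frac{\log s}{n}\le\log(16K)=O(\log K).
\]
For the lower bound it remains to prove $\log s=O(\log^2K)$. Take $A'$ from Theorem~\ref{thm:pfr}. If $|A'|<\sqrt s$, then $\log s\le2C_1\log K$ and we are done. Otherwise, apply Theorem~\ref{thm:midpoints} to $A'$ in dimension $d=\max\{2,\dim A'\}=O(\log K)$. This gives
\[
Ks\ge|M(A')|\ge\tfrac1{16}|A'|^{1+1/d}\ge\tfrac1{16}K^{-C_1}s\cdot s^{1/(2d)},
\]
and hence $\log s\le2d\log(16K^{C_1+1})=O(\log^2K)$.

The upper bound is the paraboloid version of Behrend's construction~\cite{behrend}. Let $d=\min\{n-1,\lceil\sqrt{\log s}\,\rceil\}$ and $q=\lceil s^{1/d}\rceil\le2s^{1/d}$. The set
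\[
\{(x,\|x\|^2):x\in\{0,\dots,q-1\}^d\}\subseteq\R^{d+1}
\]
is in convex position and has at least $s$ points. Any $s$ of them have at most $(2q)^d\cdot2dq^2\le8d\,4^ds^{1+2/d}$ sums. Finally, $d+\frac{\log s}d=O(\frac{\log s}n+\sqrt{\log s})$.
\end{proof}

\section{Asymptotic Upper Bounds}\label{sec:upper}

Two lattice points that are congruent modulo $m$ span a segment containing at least $m+1$ lattice points. This observation underlies~\eqref{eq:bell}. We will move a random lattice point of $P$ one step along such a segment and show that little entropy is lost. The reason is that the new point is congruent to the far endpoint modulo $m-1$.

We write $H$ for Shannon entropy, $I$ for mutual information, and $h(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$.

\begin{lemma}\label{lem:moduli}
Let $P\subseteq\R^n$ be a lattice polytope with $N=N(P)$ and $k=k(P)\ge1$. Let $q\ge2$ and $r\ge1$ be integers, and suppose that $(qr)^n/N\le\epsilon\le\frac12$. Then
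\[
(1-\epsilon)\log\frac Nk\le\frac{n\log q}{(q-1)r}+h(\epsilon).
\]
\end{lemma}

\begin{proof}
Let $X$ be uniform on $P\cap\Z^n$, and let $\phi(m)=H(X\bmod m)$. A residue class modulo $r$ splits into $q^n$ classes modulo $qr$, so $\phi(qr)-\phi(r)\le n\log q$. Hence there is an integer $m$ with $r<m\le qr$ and
\begin{equation}\label{eq:increment}
\phi(m)-\phi(m-1)\le\frac{n\log q}{(q-1)r}.
\end{equation}
Given $X$, choose $Y$ uniformly among the lattice points of $P$ congruent to $X$ modulo $m$. Then $Y$ is also uniform on $P\cap\Z^n$. Define
\[
Z=X+\frac{Y-X}{m}\in P\cap\Z^n.
\]
Given $Y$, the variables $X$ and $Z$ determine each other, so
\[
H(Z\mid Y)=H(X\mid Y)=\log N-\phi(m).
\]
Moreover, $Y-Z=(m-1)\frac{Y-X}m$. Thus $Y\bmod(m-1)$ is a function of $Z$, and $I(Z;Y)\ge\phi(m-1)$. Adding these two relations yields
\begin{equation}\label{eq:entropy}
H(Z)\ge\log N-\big(\phi(m)-\phi(m-1)\big).
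\end{equation}

Since $m\ge2$, the point $Z$ can be a vertex only if $X=Y$. The probability that $X=Y$ is the number of occupied residue classes divided by $N$, which is at most $\epsilon$. So $\delta=\Pr[Z\in\verts(P)]\le\epsilon$, and
\[
H(Z)\le h(\delta)+\delta\log N+(1-\delta)\log k\le h(\epsilon)+\log N-(1-\epsilon)\log\frac Nk.
\]
Comparing this with~\eqref{eq:increment} and~\eqref{eq:entropy} proves the lemma.
\end{proof}

\subsection{Polytopes with very many lattice points}

The error term $h(\epsilon)$ in Lemma~\ref{lem:moduli} is harmless as long as $N^{1/n}$ is polynomial in $n$. Beyond that range we need a version of Andrews' theorem~\cite{andrews} with a polynomial constant. We give a short proof and do not optimize the polynomial; see~\cite{dillon} for a recent proof of Andrews' theorem in fixed dimension. Our induction on the dimension is modeled on that of Solymosi and Vu~\cite{sv} for distinct distances.

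The \emph{lattice width} of a compact set $K$ is the minimum, over $u\in\Z^n\setminus\{0\}$, of $\max_{x,y\in K}u\cdot(x-y)$. The flatness theorem states that a convex body in $\R^n$ with no lattice point has lattice width at most $n^{5/2}$~\cite[Theorem VII.8.3]{barvinok}. We combine it with a standard counting estimate.

\begin{lemma}\label{lem:counting}
Let $Q$ be a convex body with $\Z^n+\rho Q=\R^n$, and let $t\ge\rho>0$. Every translate of $tQ$ contains between $(t-\rho)^n\vol(Q)$ and $(t+\rho)^n\vol(Q)$ lattice points.
\end{lemma}

\begin{proof}
Choose a measurable fundamental domain $F\subseteq\rho Q$ for $\Z^n$. As $z$ ranges over the lattice points of $y+tQ$, the sets $z+F$ are disjoint subsets of $y+(t+\rho)Q$, and the sets $z-F$ cover $y+(t-\rho)Q$.
\end{proof}

\begin{lemma}\label{lem:projection}
Let $P$ be a lattice polytope with vertex set $V$, let $e\in\Z^n\setminus\{0\}$, and let $\pi\colon\R^n\to\R^n/\R e$ be the projection. Put $W=\{v\in V:v+e\in V\}$. Then $\pi(W)$ consists of $|W|$ points in convex position, and
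\[
\conv(\pi(W))\cap\pi(\Z^n)\subseteq\pi(P\cap\Z^n).
\]
\end{lemma}

\begin{proof}
For every $x\in\conv(W)$, the segment $[x,x+e]$ lies in $P$. If $\pi(x)\in\pi(\Z^n)$, this segment contains a lattice point, which proves the inclusion.

Now suppose that $v\in W$ and $\pi(v)=\pi(x)$ for some $x\in\conv(W\setminus\{v\})$. Since $v$ and $v+e$ are vertices, the line through them meets $P$ exactly in $[v,v+e]$. This forces $x=v$, which is impossible because $v$ is a vertex.
\end{proof}

\begin{proposition}\label{prop:andrews}
Every lattice polytope $P\subseteq\R^n$ has at most $800n^7N(P)^{(n-1)/(n+1)}$ vertices.
\end{proposition}

\begin{proof}
The case $n=1$ is clear, so let $n\ge2$ and assume the result in dimension $n-1$. Put $V=\verts(P)$, $N=N(P)=R^{n+1}$, and $B=20n^{7/2}$. We must show that $|V|\le2B^2R^{n-1}$. This is trivial if $R\le B$, so assume $R>B$.

Suppose first that $P$ has lattice width at most $R-1$, which includes the case $\dim P<n$. Its lattice points then lie on at most $R$ parallel lattice hyperplanes. We apply the induction hypothesis to the convex hull of the lattice points on each of them. H\"older's inequality gives
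\[
|V|\le2B^2R^{2/n}N^{(n-2)/n}=2B^2R^{n-1}.
\]

Now suppose that the lattice width exceeds $R-1\ge R/2$. Let $g$ be the centroid of $P$ and $Q=P-g$, so that $-Q\subseteq nQ$. Put $\rho=2n^{5/2}/R$ and note that $n\rho<1/10$. By the flatness theorem every translate of $-\rho Q$ contains a lattice point, so Lemma~\ref{lem:counting} applies. Every translate of the shell
\[
S=(1+\rho)Q\setminus(1-\rho)Q
\]
therefore contains at most
\begin{equation}\label{eq:shell}
\frac{(1+2\rho)^n-(1-2\rho)^n}{(1-\rho)^n}\,N\le10n\rho N=BR^n
\end{equation}
lattice points.

Let $\lambda=2/R$, so that $2n\lambda\le\rho$. By averaging, there is a $y$ for which $U=(y+\lambda Q)\cap\Z^n$ satisfies
\[
|U|\ge\lambda^n\vol(Q)\ge\frac{\lambda^nN}{(1+\rho)^n}\ge R.
\]
We claim that $V+U\subseteq g+y+S$. For $v\in V$ and $z\in U$, the point $(v-g)+(z-y)$ lies in $(1+\rho)Q$. If it lay in $(1-\rho)Q$, then $v-g\in(1-\rho+n\lambda)Q$, and $v$ would be an interior point of $P$. This proves the claim, and so $|V+U|\le BR^n$.

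Next, let $e$ be a difference of two distinct points of $U$. Then $e\in(n+1)\lambda Q\subseteq\rho Q$. On each line in direction $e$ that meets $P\cap\Z^n$, the last lattice point $x$ of $P$ has $x+e\notin P$, and hence $x\in g+S$. By~\eqref{eq:shell}, there are at most $BR^n$ such lines. Lemma~\ref{lem:projection} and the induction hypothesis in the lattice $\pi(\Z^n)$ now give
\[
|\{v\in V:v+e\in V\}|\le2B^2(BR^n)^{(n-2)/n}\le2B^3R^{n-2}.
\]

We count the solutions of $v+z=v'+z'$ with $v,v'\in V$ and $z,z'\in U$, separating those with $z=z'$. The Cauchy--Schwarz inequality yields
\[
|V|^2|U|^2\le BR^n\big(|V||U|+2B^3R^{n-2}|U|^2\big).
\]
As $|U|\ge R$, the number $\xi=|V|/R^{n-1}$ satisfies $\xi^2\le B\xi+2B^4$. Hence $\xi\le2B^2$.
\end{proof}

\subsection{Bounds for every $k$}

\begin{theorem}\label{thm:bell}
There are absolute constants $C$ and $n_0$ such that, for all $n\ge1$ and $k\ge0$,
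\[
c(n,k)\le\big(k^{1/n}+C\big)^n-k.
\]
For $n\ge n_0$, the inequality holds with $2$ in place of $C$.
\end{theorem}

\begin{proof}
Let $P\subseteq\R^n$ be a lattice polytope, and put $R=N(P)^{1/n}$ and $\kappa=k(P)^{1/n}$. By Lemma~\ref{lem:reduction}, it suffices to bound $R-\kappa$. Proposition~\ref{prop:andrews} gives
\begin{equation}\label{eq:large}
R-\kappa\le R\Big(1-\frac{\kappa^n}{R^n}\Big)=R\,\frac{|\verts(P)|}{N(P)}\le800n^7R^{-\frac{n-1}{n+1}}.
\end{equation}
In any bounded range of dimensions this is bounded by a constant. So it remains to prove $R-\kappa\le2$ for large $n$.

If $R\ge n^{15}$, this follows from~\eqref{eq:large}. If $k(P)=0$, it follows from~\eqref{eq:parity}. We may therefore assume $\kappa\ge1$ and $3<R<n^{15}$. Choose
\[
(q,r)=\begin{cases}
(2,1)&\text{if }3<R\le3.5,\\
(3,1)&\text{if }3.5<R\le4.5,\\
(2,\lfloor0.45R\rfloor)&\text{if }R>4.5,
\end{cases}
\]
and let $\theta=\frac{\log q}{(q-1)r}\le1$. In each case $qr\le0.9R$, and
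\begin{equation}\label{eq:numerical}
R(1-e^{-\theta})\le1.96.
\end{equation}
Indeed, in the first two cases the left side is at most $1.75$ and $4.5(1-3^{-1/2})<1.91$, respectively. In the third case $r\ge2$, and the left side is at most $(r+1)(1-2^{-1/r})/0.45$. This is below $1.96$ for $r=2$ and below $1.84$ for $r=3$. For $r\ge4$ it is at most $(1.25\log2)/0.45<1.93$.

Lemma~\ref{lem:moduli} with $\epsilon=0.9^n$ gives
\[
\log\frac R\kappa\le\frac{\theta+h(\epsilon)}{1-\epsilon}\le\theta+2\epsilon+2h(\epsilon).
\]
The function $1-e^{-x}$ is increasing and $1$-Lipschitz for $x\ge0$. Hence~\eqref{eq:numerical} implies
\[
R-\kappa\le1.96+n^{15}\big(2\epsilon+2h(\epsilon)\big),
\]
which is less than $2$ for large $n$.
\end{proof}

The constant $2$ cannot be lowered in any dimension, because $c(n,0)=2^n$. We can now answer the question from~\cite{averkov}.

\begin{corollary}\label{cor:question}
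For all $n,k\ge1$, with $C$ as in Theorem~\ref{thm:bell},
\[
c(n,k)\le800n^7\,e^{Cnk^{-1/n}}\,k^{\frac{n-1}{n+1}}.
\]
Moreover, $c(n,k)=O\big(2^nk^{(n-1)/(n+1)}\big)$.
\end{corollary}

\begin{proof}
Let $P$ attain the maximum in Lemma~\ref{lem:reduction}. Then $c(n,k)\le|\verts(P)|$, and
\[
N(P)\le(k^{1/n}+C)^n\le ke^{Cnk^{-1/n}}.
\]
Proposition~\ref{prop:andrews} gives the first claim. If $k^{1/n}\ge2C$, the second follows because $n^7e^{n/2}=O(2^n)$. Otherwise $k^{2/(n+1)}\le4C^2$, and it follows from~\eqref{eq:parity}.
\end{proof}

\section{Asymptotic Lower Bounds}\label{sec:lower}

As in~\cite{chz}, our examples are integer hulls of balls. To obtain estimates that are uniform in the dimension, we choose the lattice at random. We use Siegel's mean value theorem~\cite{siegel}: if $n\ge2$ and $\Lambda$ is a Haar-random lattice of determinant one in $\R^n$, then
\[
\mathbb E\sum_{x\in\Lambda\setminus\{0\}}f(x)=\int_{\R^n}f
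\]
for every compactly supported Riemann integrable function $f$.

\begin{theorem}\label{thm:lower}
For all $n\ge1$ and $k\ge0$,
\[
\big(k+c(n,k)\big)^{2/n}\ge k^{2/n}+1-\frac{15}n.
\]
\end{theorem}

\begin{proof}
We may assume $n\ge16$. The unit cube shows that the left side is at least $4$, so we may also assume $k\ge54$. Define $v\ge36$ by $v+3\sqrt v=k$, and let $w=(v^{2/n}+1)^{n/2}$. Let $B_t$ be the closed ball of volume $t$ centered at the origin, and let $d$ be the radius of $B_1$.

Choose $\Lambda$ at random, choose $u$ uniformly modulo $\Lambda$, and put $N_t=|\Lambda\cap(u+B_t)|$. Then $\mathbb EN_t=t$ and
\[
\mathbb EN_t^2=\mathbb E\sum_{x\in\Lambda}\vol\big(B_t\cap(B_t+x)\big)=t+t^2.
\]
So $|N_t-t|>3\sqrt t$ with probability at most $1/9$. Since nonzero lattice vectors come in opposite pairs, $B_1$ contains one with probability at most $1/2$. We can therefore fix $\Lambda$ and $u$ such that
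\[
N_v\le k,\qquad N_w\ge w-3\sqrt w,
\]
and distinct points of $\Lambda$ are at distance at least $d$.

Let $P=\conv(\Lambda\cap(u+B_w))$. A point $z\in P\cap\Lambda$ that is not a vertex is a convex combination $\sum_i\lambda_ix_i$ of vertices $x_i\ne z$. Hence
\[
\|z-u\|^2=\sum_i\lambda_i\|x_i-u\|^2-\sum_i\lambda_i\|x_i-z\|^2\le d^2w^{2/n}-d^2=d^2v^{2/n}.
\]
Thus $z\in u+B_v$, and there are at most $k$ such points. After a linear map taking $\Lambda$ to $\Z^n$, Lemma~\ref{lem:reduction} gives $k+c(n,k)\ge w-3\sqrt w$.

For $x\ge1$ the derivative of $x^{2/n}$ is at most $2/(n\sqrt x)$. Using $w-3\sqrt w\ge w/2$, we conclude that
\[
(w-3\sqrt w)^{2/n}\ge w^{2/n}-\frac9n=v^{2/n}+1-\frac9n\ge k^{2/n}+1-\frac{15}n.\qedhere
\]
\end{proof}

\begin{corollary}
Let $n\to\infty$ and $k=k(n)\ge2$. Then $c(n,k)=k^{1+o(1)}$ if and only if $k^{1/n}\to\infty$.
\end{corollary}

\begin{proof}
Put $\kappa=k^{1/n}$. For large $n$, Theorems~\ref{thm:bell} and~\ref{thm:lower} give
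\[
\frac{n}{4\kappa^2}\le\Big(1+\frac1{2\kappa^2}\Big)^{n/2}-1\le\frac{c(n,k)}k\le\Big(1+\frac2\kappa\Big)^n.
\]
If $\kappa\to\infty$, the two outer expressions are $k^{o(1)}$. If $\kappa$ is bounded along a subsequence, then on that subsequence $\log k=O(n)$ while $c(n,k)/k$ grows exponentially in $n$.
\end{proof}

The examples suggest how the remaining gaps might close. The paraboloid is consistent with $\muc(n,s)=s^{(n+1)/(n-1)-o(1)}$ for fixed $n\ge3$, and the balls are consistent with $(k+c(n,k))^{2/(n+1)}-k^{2/(n+1)}=O(1)$ for all $n$ and $k$. Neither statement is proved here.

\end{document}
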